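\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\diag}{diag}

\title{Proper Learning of Scalar-Output Linear Dynamical Systems:\\
Near-Optimal Fits in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a linear dynamical system (LDS) by maximum likelihood is a non-convex problem, and the known global methods need time exponential in the state dimension. We show that for scalar observations, quasi-polynomial time suffices to come within $\eps$ of the optimum. Given any $T$ observations in $[-1,1]$, our algorithm returns a stationary Gaussian LDS of dimension $n$. Its exact log-likelihood is within $\eps$ of the best among such systems with observation-noise variance at least $1/\Gamma$ and output variance at most $\Gamma$. The run-time is $\exp(O(\log^5(nT\Gamma/\eps)))$. We assume no spectral gap, no process noise, and no model for the data.

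The reason is a form of forgetting along the frequency axis: the poles and zeros on one side of a frequency affect the other side through only polylogarithmically many numbers. The same method finds near-optimal $n$-dimensional least-squares predictors of bounded $H_2$ norm, learns such predictors properly on-line, and nearly solves $H_2$ model reduction of finite impulse responses. In contrast, exact $H_2$ reduction of a system whose poles and residues are given in binary is NP-hard.
\end{abstract}

\section{Introduction}

The classical way to forecast with a linear dynamical system (LDS) is to choose a state dimension $n$, maximize the likelihood over systems of that dimension, and run the Kalman filter of the maximizer. The second step is carried out by local search, such as expectation maximization \cite{ss82}, which may stop at a poor local maximum.

This difficulty motivates \textit{improper} learning. Kozdoba, Marecek, Tchrakian and Mannor \cite{kmtm19} showed that the Kalman filter of an observable system with non-degenerate process noise forgets its past exponentially fast. A convex auto-regression can therefore compete with any finite family of such filters on arbitrary bounded data. Their approach, and the work that followed, avoids the classical problem. It returns a predictor whose size grows with the memory of the filter, and it does not say which $n$-dimensional system fits the data best.

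In this paper, we ask how hard the classical problem really is. A search over a grid of systems takes time exponential in $n$. To our knowledge, no faster method with a global guarantee on arbitrary data was known. We show that for scalar observations the exponential dependence can be removed.

Let $\cL(n,\Gamma)$ be the class of stationary Gaussian LDSs of dimension $n$ with observation-noise variance at least $1/\Gamma$ and output variance at most $\Gamma$. Let $p_L(Y)$ be the exact likelihood of the data under $L$. For every $Y\in[-1,1]^T$ and $0<\eps\le 1/2$, we find $\hat L\in\cL(n,\Gamma)$ with
\begin{equation}\label{eq:main}
\log p_{\hat L}(Y)\ \ge\ \sup_{L\in\cL(n,\Gamma)}\log p_L(Y)-\eps
\end{equation}
in time $\exp(O(\log^5(nT\Gamma/\eps)))$. The error $\eps$ refers to the total log-likelihood, and the dimension is not increased. The class contains systems with no process noise and eigenvalues on the unit circle, whose filters do not forget exponentially. Some floor on the noise is needed, since otherwise the likelihood of a constant sequence is unbounded.

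The algorithm sweeps over frequency instead of time. The logarithm of a transfer function is a sum of one term per pole or zero. On a band that lies to one side of those poles and zeros, the sum is smooth, and a few Taylor coefficients per dyadic scale describe it, however large $n$ is. The likelihood also couples the two sides of any frequency through only a few numbers. A dynamic program can thus place the poles and zeros in order of angle, while remembering polylogarithmically many bits.

Our structural result is that the frequency responses of bounded, slightly damped systems of order $n$ are approximately the paths of a graph of quasi-polynomial size (Theorem~\ref{thm:trellis}). From it we derive \eqref{eq:main} and its analogue for auto-regressive moving-average (ARMA) models (Theorem~\ref{thm:ml}). We also obtain near-optimal least-squares fits and model reductions (Theorem~\ref{thm:ls}), and a regret bound for proper on-line learning (Theorem~\ref{thm:regret}). Finally, exact model reduction is NP-hard for binary-encoded systems (Theorem~\ref{thm:hard}). The contribution is to complexity theory, and the algorithm is not practical as it stands.

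\section{Literature}

We first discuss earlier guarantees, and then the sources of our tools.

Efficient methods that return a system of dimension $n$ usually assume that such a system generated the data. Under this assumption, the limiting ARMA likelihood has no spurious local maxima \cite{as74}, gradient descent succeeds for certain pole configurations \cite{hmr18}, and subspace and moment methods have finite-sample guarantees \cite{tp19,blmy23}. These results do not optimize the likelihood of an arbitrary sequence.

Global methods for arbitrary data solve the polynomial equations of the critical points \cite{hmc07,vdm19}, or use hierarchies of semidefinite programs \cite{zm24}. We know of no sub-exponential bound in $n$ for them. In model reduction, the optimum in the Hankel norm is computable \cite{glover84}, whereas the standard $H_2$ iterations aim at critical points \cite{gab08}.

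Improper learning is developed in \cite{ahms13,hsz17,kmtm19,glszz20,slip20}, and more recently in \cite{pz26,mh26}. For systems without process noise, see also \cite{ostrovskii24}. It is observed in \cite{hsz17} that exponential weights over a grid of systems has low regret, at exponential cost. Theorem~\ref{thm:regret} implements that method in quasi-polynomial time. By \cite{slip20}, no low-dimensional linear space approximates all Kalman filters with complex eigenvalues. We need low dimension only across one frequency at a time.

Our tools have well-known precedents. Lemma~\ref{lem:far} is the expansion behind the fast multipole method \cite{gr87}. The near-splitting of Toeplitz matrices in Lemma~\ref{lem:sig} is the clustering of prolate eigenvalues \cite{slepian78}, which we prove through the low numerical rank of Cauchy matrices, as in \cite{bt17}. Merging similar states of a dynamic program goes back to \cite{ik75}, and guessing a small interface to \cite{arora98}. A dynamic program over moments of roots was used for sums of Bernoulli variables in \cite{dp15}. What is new here is that these ideas combine to optimize globally over rational transfer functions.

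\section{Preliminaries}

In the notation of \cite{kmtm19}, an LDS $L=(G,F,v,W)$ of dimension $n$ is
\[
\phi_t=G\phi_{t-1}+\omega_t,\qquad Y_t=F'\phi_t+\nu_t ,
\]
with independent $\omega_t\sim N(0,W)$ and $\nu_t\sim N(0,v)$, and scalar $Y_t$. A \textit{stationary} LDS also specifies an initial law $N(0,C)$ with $C=GCG'+W$. For $\Gamma\ge1$, the class $\cL(n,\Gamma)$ consists of the stationary systems with $v\ge1/\Gamma$ and $F'CF+v\le\Gamma$. The class $\cA(n,\Gamma)$ consists of the centered stationary Gaussian ARMA$(n,n)$ models with variance at most $\Gamma$ and spectral density at least $1/\Gamma$. Spectral densities are normalized so that their mean is the variance.

The data $Y=(Y_0,\dots,Y_{T-1})\in[-1,1]^T$ are arbitrary. Up to a constant, the negative log-likelihood of a model with covariance matrix $\Sigma$ is
\[
\ell(\Sigma)=\tfrac12\log\det\Sigma+\tfrac12Y'\Sigma^{-1}Y .
\]
Differentiation along a segment gives
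\begin{equation}\label{eq:lip}
|\ell(\Sigma)-\ell(\tilde\Sigma)|\le T\Gamma^2\|\Sigma-\tilde\Sigma\|\qquad\text{if }\Sigma,\tilde\Sigma\succeq I/\Gamma .
\end{equation}

A real power series $R(z)=\sum_{j\ge0}r_jz^j$ has \textit{order} $n$ if $r_j=F'G^jg$ for some $G\in\RR^{n\times n}$ and $F,g\in\RR^n$. Equivalently, $R=b/a$ with $a(0)=1$, $\deg a\le n$ and $\deg b\le n-1$. Write $\|R\|_2^2=\sum r_j^2$, and $\|R\|_\infty$ for the supremum on the unit circle. Let $\cR(n,\Gamma)$ be the set of $R$ of order $n$ with $\|R\|_2^2\le\Gamma$. For a function $h$ on the circle, $\cT(h)$ is the $T\times T$ matrix whose $(t,s)$ entry is the Fourier coefficient of $h$ of index $t-s$.

We minimize three objectives $J(R)$, each subject to $\|R\|_2^2\le\Gamma'$.
\begin{description}
\item[Likelihood.] For fixed $v\in[1/\Gamma,\Gamma]$, let $J(R)=\ell(vI+\cT(|R|^2))$ and $\Gamma'=\Gamma-v$. If $(G,F,g)$ is a stable realization of a feasible $R$, this is the objective of $(G,F,v,gg')\in\cL(n,\Gamma)$. For ARMA models, we fix $v=1/\Gamma$ and allow $\deg b\le n$. Then $v+|R|^2$ is the spectral density of a member of $\cA(n,\Gamma)$.
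\item[Least squares.] For an input $u\in[-1,1]^T$, let $J(R)=|Y-\cT(R)u|^2$ and $\Gamma'=\Gamma$.
\item[Model reduction.] For $P(z)=\sum_tY_tz^t$, let $J(R)=\|P-R\|_2^2$ and $\Gamma'=\Gamma$.
\end{description}
We write $q$ for the bound on $\deg b$. It is $n$ for ARMA models and $n-1$ otherwise.

With $u_t=Y_{t-1}$ and $u_0=0$, the least-squares objective is the total forecast error of the predictor $R$. This covers steady-state Kalman filters, for any $G$. Indeed, let $K$ be the predictor gain, $Z=G-KF'$, $C_\infty$ the steady-state prediction covariance, and $Q=F'C_\infty F+v$. The filter has coefficients $r_j=F'Z^jK$. Iterating $C_\infty=ZC_\infty Z'+vKK'+W$ gives $v\sum r_j^2\le Q-v$. So the filter belongs to $\cR(n,\Gamma)$ whenever $v>0$ and $Q\le\Gamma v$.

Fix $0<\eps\le1/2$, and set
\[
N=\lceil nT\Gamma/\eps\rceil,\quad \Lambda=\log N,\quad \delta=N^{-c_1},\quad M=N^{c_2},\quad B=\sqrt{2\Gamma/\delta}.
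\]
Here $c_1$, and then $c_2$, are large absolute integers. Exponents written as $O(1)$ do not depend on them. Thus $N^{O(1)}\sqrt\delta$ is as small a fraction of $\eps$ as we wish, and $(N/\delta)^{O(1)}/M$ is as small a fraction of $\delta$ as we wish.

The entries of $\cT(R)$ are coefficients of $R$, and those of $\cT(|R|^2)$ are inner products of shifts of $R$. Together with \eqref{eq:lip}, this shows that each objective satisfies
\begin{equation}\label{eq:lipR}
|J(R)-J(\tilde R)|\le N^{O(1)}\|R-\tilde R\|_2\qquad\text{if }\|R\|_2^2,\|\tilde R\|_2^2\le\Gamma+2 .
\end{equation}

Call a real function $R=b/\prod_{i=1}^n(1-\lambda_iz)$ \textit{damped} if $\deg b\le q$, all $|\lambda_i|\le1-\delta$, and $\|R\|_\infty\le B$. The next lemma reduces all our problems to damped functions. For an LDS, its proof replaces $(G,W)$ by $(\rho G,\rho^2W+(1-\rho^2)C)$. It thus adds a little process noise, which \cite{kmtm19} identified as the source of forgetting.

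\begin{lem}[Damping]\label{lem:damp}
Every model in $\cL(n,\Gamma)$, $\cA(n,\Gamma)$ or $\cR(n,\Gamma)$ can be replaced by one given by a feasible damped $R$, at a cost of at most $N^{O(1)}\delta$ in the corresponding objective. For $\cL(n,\Gamma)$, we may also take $v\in1/\Gamma+\delta\mathbb Z$.
\end{lem}
\begin{proof}
Let $\rho=1-\delta$. For $R\in\cR(n,\Gamma)$, take $R_\rho(z)=R(\rho z)$. It is feasible, and damped by the Cauchy--Schwarz inequality. Its first $T$ coefficients differ from those of $R$ by at most $T\delta\sqrt\Gamma$, which settles least squares. For model reduction, use $\|P-R_\rho\|_2\le\|P-P_\rho\|_2+\|P-R\|_2$.

For the likelihood, let $\gamma_j$ be the autocovariances that remain after removing white noise of variance $v$. They form a positive semidefinite sequence with $\gamma_0\le\Gamma-v$. There is a real polynomial $a(z)=\sum a_iz^i=\prod_{i=1}^n(1-\lambda_iz)$, with all $|\lambda_i|\le1$, such that
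\begin{equation}\label{eq:rec}
\textstyle\sum_i a_i\gamma_{j-i}=0\qquad\text{for all }j>q .
\end{equation}
For an ARMA model, $a$ is the auto-regressive polynomial. For an LDS, $\gamma_j=F'G^jCF$ for $j\ge0$. Since $GCG'\preceq C$, the range of $C$ is invariant under $G$, and the eigenvalues of $G$ on it have modulus at most $1$. The Cayley--Hamilton theorem on that subspace gives \eqref{eq:rec}.

Let $S(z)=\sum_j\rho^{|j|}\gamma_jz^j$. This is a Poisson integral of a positive measure, so $0\le S\le2\Gamma/\delta$ on the circle. By \eqref{eq:rec}, $S(z)a(\rho z)$ has no powers above $z^q$. Hence $S(z)a(\rho z)a(\rho/z)$ is a non-negative trigonometric polynomial of degree at most $q$. By the Fej\'er--Riesz theorem it equals $|b|^2$ for a real $b$ with $\deg b\le q$.

Now $R=b(z)/a(\rho z)$ is damped, $|R|^2=S$, and $\|R\|_2^2=\gamma_0$. The entries of the covariance matrix have changed by at most $T\delta\Gamma$. Rounding $v$ down changes them by at most $\delta$ and preserves feasibility. Apply \eqref{eq:lip}.
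\end{proof}

We also need a standard inequality of Bernstein type.

\begin{lem}\label{lem:bern}
Let $R=b/\prod_{i=1}^n(1-\lambda_iz)$, where $b$ is a complex polynomial of degree at most $n$ and all $|\lambda_i|\le1-\delta$. For $|z|=1$ and every root $\zeta$ of $b$, both $|\frac{d}{dz}R(z)|$ and $|R(z)/(z-\zeta)|$ are at most $16n\|R\|_\infty/\delta$.
\end{lem}
\begin{proof}
Let $s=\delta/(4n)$. The function $b/\prod(z-\bar\lambda_i)$ is analytic in $|z|\ge1$, including at infinity, and has modulus $|R|$ on the circle. By the maximum principle, for $1\le|z|\le1+s$,
\[
|R(z)|\le\|R\|_\infty\prod_i\frac{|z-\bar\lambda_i|}{|1-\lambda_iz|}\le\|R\|_\infty\Big(\frac{\delta+s}{\delta-s}\Big)^n\le2\|R\|_\infty .
\]
Cauchy's estimate bounds the derivative by $4\|R\|_\infty/s$ in $|z|\le1+s/2$. If $|z-\zeta|\le s/2$, integrate this bound from $\zeta$ to $z$. Otherwise the second claim is immediate.
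\end{proof}

\section{Forgetting in Frequency and Trellis Approximation}

We evaluate transfer functions at the \textit{frequencies}
\[
\theta_k=\pi(k-\tfrac12)/M,\qquad z_k=e^{i\theta_k},\qquad k=1,\dots,M .
\]
The \textit{grid} consists of the points $\beta=(j/M)e^{i\pi k/M}$ with $0\le j,k\le M$. The angle of $\beta$ is $\pi k/M$, or $0$ if $\beta=0$. Angles and frequencies therefore interlace. Each grid point gives the \textit{elementary factors}
\[
1-\beta z,\qquad z-\beta,\qquad\text{and, if }|\beta|\le1-\delta,\quad 1/(1-\beta z).
\]
When $\beta$ is not real, each is multiplied by the same expression with $\bar\beta$.

A \textit{code} consists of a gain $\kappa=\pm e^{j/M}$ with $|j|\le nM^2$, and a multiplicity for every elementary factor. It may use at most $q$ linear factors in the numerator and at most $n$ in the denominator. We denote a code and its product by the same letter $R$. There are $\exp(O(n\Lambda))$ codes.

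A \textit{trellis} is a layered directed graph with one initial node. A path is \textit{complete} if it leads from that node to the last layer. The following is our main structural result.

\begin{thm}[Trellis Approximation]\label{thm:trellis}
For $0\le\Gamma'\le\Gamma$, one can construct in time $\exp(O(\Lambda^3))$ a trellis whose complete paths are in bijection with a set $\cC$ of codes. The edges in $M$ of its layers carry complex labels, so that each complete path emits $h=(h_1,\dots,h_M)$ with $|h_k|\le2B$. Moreover:
\begin{enumerate}
\item Every damped $R$ with $\|R\|_2^2\le\Gamma'$ is within $\delta$ of some member of $\cC$ in the norm $\|\cdot\|_\infty$.
\item Every $R\in\cC$ satisfies $\|R\|_\infty\le6B$ and $\|R\|_2^2\le\Gamma'+2\delta$, and its path emits values with $|h_k-R(z_k)|\le3B/M$.
\end{enumerate}
\end{thm}

The proof rests on a bound for the information that crosses one frequency. Logarithms are principal.

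\begin{lem}[Forgetting in Frequency]\label{lem:far}
Fix a constant $c_3\ge1$. Let $0\le k<M$ and $\varphi=\pi k/M$. Consider the functions on $\{\theta_{k+1},\dots,\theta_M\}$ that are linear combinations of
\[
1,\qquad\theta,\qquad\log(1-\beta e^{\pm i\theta}),\qquad(1-\beta e^{\pm i\theta})^{-1},
\]
where $|\beta|\le1$, $|\arg\beta|\le\varphi$, and the absolute values of the coefficients sum to at most $M^{c_3}$. In the maximum norm, all these functions lie within $M^{-c_3}$ of one subspace of dimension $O(\Lambda^2)$. They can be covered by $\exp(O(\Lambda^3))$ balls of radius $M^{-c_3}$.

The same holds on $\{\theta_1,\dots,\theta_k\}$, for $1\le k\le M$, with $|\arg\beta|\ge\varphi$.
\end{lem}
\begin{proof}
For $x\in[\theta_{k+1},\pi]$, let $D_x$ be the complex disc with center $x$ and radius $(x-\varphi)/2$. If $\theta\in D_x$, then
\[
\varphi+\frac{\pi}{4M}\le\operatorname{Re}\theta\le2\pi-\varphi-\frac{\pi}{4M},\qquad|\operatorname{Im}\theta|\le\frac\pi2 .
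\]
So for $\beta\ne0$, the argument of $w=\beta e^{\pm i\theta}$ is at distance at least $\pi/(4M)$ from $2\pi\mathbb Z$. It follows that $1-w$ avoids the negative real axis, and that $1/(2M)\le|1-w|\le6$. Each of our functions is therefore analytic on $D_x$ and bounded there by $O(M^{c_3+1})$.

Expand it in powers of $2(\theta-x)/(x-\varphi)$. By Cauchy's estimate, the coefficients are $O(M^{c_3+1})$. On the interval $|\theta-x|\le(x-\varphi)/4$, the first $O(\Lambda)$ terms approximate the function within $M^{-c_3}/2$. Taking $x-\varphi$ in geometric progression, $O(\Lambda)$ such intervals cover $[\theta_{k+1},\pi]$.

The resulting piecewise polynomials form a space of dimension $O(\Lambda^2)$. Rounding each coefficient to within $M^{-c_3}/4$ leaves $\exp(O(\Lambda))$ values for it, and adds an error of at most $M^{-c_3}/2$. This gives the cover. For the last claim, substitute $\pi-\theta$ for $\theta$ and $-\beta$ for $\beta$.
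\end{proof}

We can now prove Theorem~\ref{thm:trellis}.

\begin{proof}
\textit{Step 1: rounding to a code.} Write a damped $R$ as a real gain $\kappa$, times factors $1-\beta z$ and $z-\beta$ with $|\beta|\le1$, divided by $\prod(1-\lambda_iz)$. Round the modulus of each $\beta$ and $\lambda_i$ down to a multiple of $1/M$, and its argument to a nearest multiple of $\pi/M$, respecting conjugation. Each parameter moves by at most $3/M$.

Make these moves one at a time. Moving $\lambda_i$ changes $R$ by at most $3\|R\|_\infty/(\delta M)$. Moving $\beta$ changes $R$ by at most $3/M$ times the supremum of $R$ divided by that factor. This supremum is at most $32n\|R\|_\infty/\delta$: use Lemma~\ref{lem:bern}, except for a factor $1-\beta z$ with $|\beta|<1/2$, where the bound is immediate. There are at most $2n$ moves, so the total change is $O(n^2B/(\delta M))$.

By Jensen's formula, $|\kappa|\le B$. If $|\kappa|\ge e^{-nM}$, round it to an allowed gain within a factor $e^{1/M}$. Otherwise replace it by $e^{-nM}$. In that case the old and new functions are both bounded by $e^{-nM}(2/\delta)^n\le1/M$. We obtain a code $\tilde R$ with
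\begin{equation}\label{eq:round}
\|R-\tilde R\|_\infty=O\big(n^2B/(\delta M)\big).
\end{equation}

\textit{Step 2: forward and backward tables.} We arrange $O(M^2)$ \textit{stages}. The first chooses the gain. It is followed by one stage for each elementary factor and each frequency, in increasing order of angle. A factor stage chooses a multiplicity in $\{0,\dots,n\}$. A frequency stage has only an empty choice.

The \textit{potential} of a choice is the logarithm of its contribution to $R(e^{i\theta})$. We compute it linear factor by linear factor, using $\log(e^{i\theta}-\beta):=i\theta+\log(1-\beta e^{-i\theta})$. The potentials of a code add up to a logarithm of $R(z_k)$ at each frequency.

For each $j$, we build a table $\cF_j^+$ of vectors indexed by the frequencies after stage $j$. Start with $\cF_0^+=\{0\}$. For each $p\in\cF^+_{j-1}$ and each choice $x$ at stage $j$, add the potential of $x$ to $p$ and restrict to the remaining frequencies. Let $\cF_j^+$ be a maximal $M^{-4}$-separated subset of these vectors. Let $\mathrm{next}_j(p,x)\in\cF_j^+$ be a member within $M^{-4}$ of the vector formed from $p$ and $x$.

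By induction, each member of $\cF_j^+$ is the exact total potential of some choices at stages up to $j$. The angles of those choices precede all remaining frequencies. Lemma~\ref{lem:far}, with $c_3=5$, therefore gives $|\cF^+_j|\le\exp(O(\Lambda^3))$.

Run the same construction backwards, starting from $\{0\}$ after the last stage. It gives tables $\cF_j^-$ of the same size bound, indexed by the frequencies at stages up to $j$. It also gives maps $\mathrm{prev}_j(\cdot,x):\cF_j^-\to\cF^-_{j-1}$.

\textit{Step 3: the graph.} Layer $j$ is $\cF_j^+\times\cF_j^-$. For a choice $x$ at stage $j$, draw an edge from $(p^+,p^-)$ in layer $j-1$ to $(\tilde p^+,\tilde p^-)$ in layer $j$ if
\[
\tilde p^+=\mathrm{next}_j(p^+,x)\qquad\text{and}\qquad p^-=\mathrm{prev}_j(\tilde p^-,x).
\]
If stage $j$ is the frequency $\theta_k$, this edge emits
\[
h_k=\exp\big(p^+(\theta_k)+\tilde p^-(\theta_k)\big).
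\]
A sequence of choices determines the forward vectors from the left and the backward vectors from the right. Hence sequences of choices are in bijection with complete paths. The rounding errors along a path add up to $O(M^{-2})$, so
\begin{equation}\label{eq:rel}
|h_k/R(z_k)-1|\le1/M\qquad\text{for all }k .
\end{equation}

Delete the edges with $|h_k|>2B$. Attach three counters to the nodes: the numbers of linear factors used so far in the numerator and in the denominator, and the running sum of $\lfloor M|h_k|^2\rfloor$. Require the first two to be at most $q$ and $n$, and the third to be at most $M^2(\Gamma'+\delta)$. This multiplies the size by $M^{O(1)}$. Let $\cC$ be the set of codes whose paths remain.

\textit{Step 4: verification.} Suppose that the path of a code $R$ has all $|h_k|\le2B$. By \eqref{eq:rel}, $|R(z_k)|\le3B$ and $|h_k-R(z_k)|\le3B/M$. Every point of the circle is within $\pi/(2M)$ of some $z_k$ or $\bar z_k$. Lemma~\ref{lem:bern} thus gives
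\[
\|R\|_\infty\le3B+\frac{8\pi n}{\delta M}\|R\|_\infty ,
\]
and so $\|R\|_\infty\le6B$. By the same lemma and the midpoint rule, the final value of the third counter, divided by $M^2$, is $\|R\|_2^2+O(nB^2/(\delta M))$. This proves claim 2.

For claim 1, take the code $\tilde R$ of Step 1. By \eqref{eq:round} and \eqref{eq:rel}, its labels are at most $2B$ in modulus. Also $\|\tilde R\|_2^2\le\Gamma'+\delta/2$, so it passes the test on the third counter. Hence $\tilde R\in\cC$.
\end{proof}

\section{An Algorithm, Its Guarantees, and Regret Bounds}

An objective that is a sum over frequencies can now be minimized by a shortest-path computation. The exact likelihood and the finite-horizon squared error are not such sums. In this section, we show that a little more memory handles them as well.

Let $V$ be the $2M\times T$ matrix with rows $(2M)^{-1/2}(1,z,\dots,z^{T-1})$, where $z$ runs over all $z_k$ and $\bar z_k$. These are the roots of $z^{2M}=-1$, so $V^*V=I$. For $h\in\mathbb C^M$, define the real matrix $\hat\cT(h)=V^*\diag(h,\bar h)V$. The discrete versions $\hat J(h)$ of our three objectives are
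\[
\ell\big(vI+\hat\cT(|h|^2)\big),\qquad|Y-\hat\cT(h)u|^2,\qquad\frac1M\sum_k|P(z_k)-h_k|^2 .
\]
They replace each integral over the circle by the midpoint rule. For $R\in\cC$, Lemma~\ref{lem:bern} bounds the Lipschitz constants of the integrands by $(N/\delta)^{O(1)}$. By Theorem~\ref{thm:trellis} and \eqref{eq:lip}, the labels $h$ of $R$ therefore satisfy
\begin{equation}\label{eq:quad}
|J(R)-\hat J(h)|\le(N/\delta)^{O(1)}/M\le\delta .
\end{equation}

We split $h=(x,y)$ into a prefix $x\in\mathbb C^k$ and a suffix $y\in\mathbb C^{M-k}$. All entries are assumed to have modulus at most $2B$.

\begin{lem}[Signatures]\label{lem:sig}
For $1\le k\le M$, there is a map $\sigma_k$ on prefixes, computable in time $M^{O(1)}$, such that $\sigma_k(x)=\sigma_k(\tilde x)$ implies
\[
|\hat J(x,y)-\hat J(\tilde x,y)|\le M^{-2}\qquad\text{for every suffix }y .
\]
It takes $\exp(O(\Lambda^5))$ values for the likelihood, and $\exp(O(\Lambda^3))$ values for the other objectives.
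\end{lem}
\begin{proof}
For model reduction, round the partial sum. For the other objectives, let $V_-$ consist of the rows of $V$ for the first $k$ frequencies and their conjugates. Let $V_+$ consist of the other rows. Fix $\xi=M^{-c_4}$ for a large constant $c_4$.

\textit{Splitting the space.} We claim that there is an orthogonal decomposition $\RR^T=U_1\oplus U_2\oplus U_3$, with projections $\Pi_1,\Pi_2,\Pi_3$, such that
\begin{equation}\label{eq:split}
\dim U_2=O(\Lambda^2),\qquad\|V_+\Pi_1\|\le\xi,\qquad\|V_-\Pi_3\|\le\xi .
\end{equation}
For $k=M$, take $U_1=\RR^T$. Otherwise, the $(z,w)$ entry of $V_+V_-^*$ is
\[
\frac{1-z^T\bar w^T}{2M(1-z\bar w)} .
\]
Apply Lemma~\ref{lem:far} to the columns of the matrix $[(1-z\bar w)^{-1}]$, separately for the rows $z=e^{i\theta}$ and $z=e^{-i\theta}$. This matrix is entrywise within $\xi^2/4$ of one of rank $O(\Lambda^2)$. Multiplying the entries by $1-z^T\bar w^T$ at most doubles the rank. So $V_+V_-^*$ is within $\xi^2/2$, in operator norm, of a matrix of rank $O(\Lambda^2)$.

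The matrix $X=V_-^*V_-$ is real and symmetric, $0\preceq X\preceq I$, and
\[
(I-X)X=V_+^*(V_+V_-^*)V_- .
\]
Hence all but $O(\Lambda^2)$ eigenvalues $\mu$ of $X$ satisfy $\mu(1-\mu)\le\xi^2/2$, and so lie within $\xi^2$ of $0$ or $1$. Let $U_1$ be spanned by the eigenvectors with $\mu\ge1-\xi^2$, and $U_3$ by those with $\mu\le\xi^2$. This proves \eqref{eq:split}.

\textit{Least squares.} Write $\hat\cT(x,y)u=w_-+w_+$, where $w_-=V_-^*\diag(x,\bar x)V_-u$ depends only on $x$, and $w_+$ only on $y$. Both have norm at most $2B\sqrt T$. By \eqref{eq:split}, $|\Pi_3w_-|$ and $|\Pi_1w_+|$ are at most $2\xi B\sqrt T$. Therefore
\[
\hat J=|Y-w_-|^2+2\langle\Pi_2w_-,\Pi_2w_+\rangle+|w_+|^2-2\langle Y,w_+\rangle+O(\xi B^2T).
\]
Let $\sigma_k(x)$ consist of $|Y-w_-|^2$ and the coordinates of $\Pi_2w_-$ in an orthonormal basis of $U_2$, rounded to multiples of $\xi$. These are $O(\Lambda^2)$ numbers of size $M^{O(1)}$. They determine $\hat J(x,y)$ within $M^{O(1)}\xi\le M^{-2}$.

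\textit{Likelihood.} The covariance is $vI+S_-+S_+$. Here $S_-$ depends only on $x$, $S_+$ only on $y$, and $0\preceq S_\pm\preceq4B^2V_\pm^*V_\pm$. Compress $S_-$ to $U_1\oplus U_2$ and $S_+$ to $U_2\oplus U_3$, and call the results $\bar S_\pm$. By \eqref{eq:split}, each matrix changes by $O(\xi B^2)$. Both remain positive semidefinite, so by \eqref{eq:lip} the objective changes by $M^{O(1)}\xi$.

Let $D_{ij}$ be the blocks of $vI+\bar S_-$, and let $Y^{(i)}=\Pi_iY$. Define
\begin{align*}
d&=\log\det D_{11}+\langle Y^{(1)},D_{11}^{-1}Y^{(1)}\rangle,\\
e&=Y^{(2)}-D_{21}D_{11}^{-1}Y^{(1)},\\
E&=D_{22}-D_{21}D_{11}^{-1}D_{12}.
\end{align*}
These depend only on $x$ and have size $M^{O(1)}$. As a Schur complement, $E\succeq vI$. Since $\bar S_+$ vanishes on $U_1$, block elimination shows that twice the modified objective equals
\[
d+\log\det\Sigma_*+Y_*'\Sigma_*^{-1}Y_*,\qquad\Sigma_*=\diag(E,vI)+\bar S_+,\quad Y_*=(e,Y^{(3)}).
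\]
On the convex set where $E\succeq vI$ and $|e|\le M^{O(1)}$, this expression is $M^{O(1)}$-Lipschitz in $(d,e,E)$, uniformly in $y$. Let $\sigma_k(x)$ consist of the $O(\Lambda^4)$ entries of $(d,e,E)$, rounded to multiples of $\xi$. Again they determine $\hat J(x,y)$ within $M^{O(1)}\xi\le M^{-2}$.
\end{proof}

The full method is Algorithm~\ref{alg:sweep}. For a code $R$, write
\[
\bar R=R\sqrt{\Gamma'/(\Gamma'+2\delta)} .
\]

\begin{algorithm}
\caption{Frequency Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the data, an objective $J$, and $n,\Gamma,\eps$.
\STATE Build the trellis of Theorem~\ref{thm:trellis}. Let $\cP_0$ contain the empty prefix.
\FOR{$k=1$ \textbf{to} $M$}
\STATE Extend each $x\in\cP_{k-1}$ by each label $h_k$ that occurs at frequency $\theta_k$.
\STATE Let $\cP_k$ contain one extension for each value of $\sigma_k$ that occurs.
\STATE Let $\mathrm{rep}_k(x,h_k)$ be the member of $\cP_k$ with the signature of $(x,h_k)$.
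\ENDFOR
\STATE Attach a prefix to each node of the trellis, updated by $\mathrm{rep}_k$ on the edges that emit $h_k$. Give a last-layer node with prefix $x$ the value $\hat J(x)$.
\STATE Find a complete path of least value, read off its code $R$, and return $\bar R$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Maximum Likelihood]\label{thm:ml}
Let $n,T\ge1$, $\Gamma\ge1$ and $0<\eps\le1/2$. For every $Y\in[-1,1]^T$, one can compute deterministically, in time $\exp(O(\log^5(nT\Gamma/\eps)))$, a system $\hat L\in\cL(n,\Gamma)$ with
\[
\log p_{\hat L}(Y)\ge\sup_{L\in\cL(n,\Gamma)}\log p_L(Y)-\eps .
\]
The same holds with $\cA(n,\Gamma)$ in place of $\cL(n,\Gamma)$.
\end{thm}

\begin{thm}[Least Squares and Model Reduction]\label{thm:ls}
With the same parameters, let $Y,u\in[-1,1]^T$, and let $J$ be the least-squares or the model-reduction objective. One can compute deterministically, in time $\exp(O(\log^3(nT\Gamma/\eps)))$, a function $\hat R\in\cR(n,\Gamma)$ with
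\[
J(\hat R)\le\inf_{R\in\cR(n,\Gamma)}J(R)+\eps .
\]
For model reduction with $\Gamma=T$, this is also the infimum over all stable $R$ of order $n$.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:ml} and~\ref{thm:ls}]
Prefixes are updated deterministically. So the complete paths of the enlarged trellis are still in bijection with $\cC$. Fix $R\in\cC$. Let $h$ be its labels and $x_0,\dots,x_M$ the prefixes along its path. By Lemma~\ref{lem:sig},
\[
\big|\hat J(x_k,h_{k+1},\dots,h_M)-\hat J(x_{k-1},h_k,\dots,h_M)\big|\le M^{-2}.
\]
Summing over $k$ gives $|\hat J(x_M)-\hat J(h)|\le1/M$.

Since $\|R\|_2^2\le\Gamma'+2\delta$, the function $\bar R$ is feasible, and $\|R-\bar R\|_2^2\le2\delta$. With \eqref{eq:quad} and \eqref{eq:lipR}, we obtain
\begin{equation}\label{eq:value}
|\mathrm{value}(R)-J(\bar R)|\le N^{O(1)}\sqrt\delta\le\eps/4\qquad\text{for all }R\in\cC .
\end{equation}
By Lemma~\ref{lem:damp}, claim 1 of Theorem~\ref{thm:trellis} and \eqref{eq:lipR}, some $R\in\cC$ has $J(\bar R)$ at most $\eps/2$ above the infimum over the whole class. For $\cL(n,\Gamma)$, this holds for at least one $v\in(1/\Gamma+\delta\mathbb Z)\cap[1/\Gamma,\Gamma]$. We run the algorithm for each such $v$ and keep the least value. By \eqref{eq:value}, the output is within $\eps$ of the infimum.

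The run-time is polynomial in $M$, the size of the trellis and the number of signatures. No exact real arithmetic is needed. All potentials, labels and signatures have size $M^{O(1)}$, and every matrix that we invert is at least $I/\Gamma$. Every comparison tolerates a sufficiently small inverse-polynomial error. The same is true of \eqref{eq:split}, so an approximate eigen-decomposition suffices. The output is specified exactly by its code and scale factor, and a companion-form realization can be computed to any precision.

Finally, in model reduction, replacing $R$ by the projection of $P$ on the line spanned by $R$ does not increase the error. That projection has squared norm at most $\|P\|_2^2\le T$.
\end{proof}

In particular, when $\Gamma$ and $1/\eps$ are polynomially bounded, none of these approximation problems is NP-hard, unless all of NP can be solved in quasi-polynomial time.

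Inequality \eqref{eq:value} holds for every code, so we can also sample codes with exponential weights. This gives a proper learner in the on-line setting of \cite{kmtm19}. Let $f_t(R)=\sum_{j<t}r_jY_{t-1-j}$ be the forecast of $R$. Before seeing $Y_t$, the learner selects $R_t\in\cR(n,\Gamma)$. Its prediction $\hat y_t$ is $f_t(R_t)$, clipped to $[-1,1]$. We prove the following in Appendix~\ref{app:regret}.

\begin{thm}[Proper On-Line Learning]\label{thm:regret}
For given $n,\Gamma\ge1$ and $T\ge2$, there is a randomized learner of this form such that, for every fixed $Y\in[-1,1]^T$,
\[
\mathbb E\sum_{t<T}(Y_t-\hat y_t)^2-\inf_{R\in\cR(n,\Gamma)}\sum_{t<T}(Y_t-f_t(R))^2=O\Big(\sqrt{nT\log(nT\Gamma)}\Big).
\]
Its run-time is $\exp(O(\log^3(nT\Gamma)))$.
\end{thm}

The comparison class contains every $n$-dimensional steady-state Kalman filter with $v>0$ and $Q\le\Gamma v$. The bound does not depend on how fast that filter forgets.

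We close with a limit on what can be expected. For model reduction, one might hope for an exact algorithm that runs in time polynomial in a state-space description of the target. The proof of the next statement is in Appendix~\ref{app:hard}.

\begin{thm}\label{thm:hard}
The following problem is NP-hard. The input is an integer $n$, a rational $\tau$, and a real stable rational function $P$, whose poles and residues have rational real and imaginary parts written in binary. The question is whether $\inf\|P-R\|_2^2\le\tau$, over real stable $R$ of order $n$.
\end{thm}

The hard instances have exponentially long memory and require exponentially high accuracy. This is consistent with Theorem~\ref{thm:ls}, where these correspond to exponentially large $T$ and $1/\eps$.

\section{Conclusions}

For stationary scalar-output systems with a noise floor and bounded variance, the likelihood can be maximized globally, up to $\eps$, in quasi-polynomial time. The method does not need a favorable likelihood surface, because it treats the poles and zeros as a sequence of decisions with a small state.

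Several questions remain. We do not know whether time polynomial in $nT\Gamma/\eps$ is possible. Our hardness result concerns model reduction, and it does not settle exact maximization of the likelihood. We have not treated the likelihood under a non-stationary initial law. Finally, vector observations appear to need a new idea, since the logarithm of a matrix transfer function is not a sum over its poles and zeros.

\begin{thebibliography}{99}
\bibitem{ahms13} O. Anava, E. Hazan, S. Mannor, O. Shamir. Online learning for time series prediction. \emph{COLT}, 2013.
\bibitem{arora98} S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45, 1998.
\bibitem{as74} K. J. \AA str\"om, T. S\"oderstr\"om. Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Trans. Automat. Control} 19, 1974.
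\bibitem{blmy23} A. Bakshi, A. Liu, A. Moitra, M. Yau. A new approach to learning linear dynamical systems. \emph{STOC}, 2023.
\bibitem{bt17} B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{cbl06} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{dp15} C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{gj79} M. R. Garey, D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{glszz20} U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. \emph{COLT}, 2020.
\bibitem{glover84} K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Int. J. Control} 39, 1984.
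\bibitem{gr87} L. Greengard, V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{gab08} S. Gugercin, A. C. Antoulas, C. Beattie. $H_2$ model reduction for large-scale linear dynamical systems. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{hmc07} B. Hanzon, J. M. Maciejowski, C. T. Chou. Optimal $H_2$ order-one reduction by solving eigenproblems for polynomial equations. Preprint, 2007.
\bibitem{hmr18} M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. \emph{JMLR} 19, 2018.
\bibitem{hsz17} E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. \emph{NeurIPS}, 2017.
\bibitem{ik75} O. H. Ibarra, C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM} 22, 1975.
\bibitem{kmtm19} M. Kozdoba, J. Marecek, T. Tchrakian, S. Mannor. On-line learning of linear dynamical systems: Exponential forgetting in Kalman filters. \emph{AAAI}, 2019. arXiv:1809.05870.
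\bibitem{mh26} A. Marsden, E. Hazan. The power of second order methods for sequence preconditioning. arXiv:2605.08390, 2026.
\bibitem{ostrovskii24} D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.
\bibitem{pz26} C.-F. Pai, Y. Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.
\bibitem{slip20} P. Rashidinejad, J. Jiao, S. Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. \emph{NeurIPS}, 2020.
\bibitem{ss82} R. H. Shumway, D. S. Stoffer. An approach to time series smoothing and forecasting using the EM algorithm. \emph{J. Time Series Anal.} 3, 1982.
\bibitem{slepian78} D. Slepian. Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: The discrete case. \emph{Bell System Tech. J.} 57, 1978.
\bibitem{tp19} A. Tsiamis, G. J. Pappas. Finite sample analysis of stochastic system identification. \emph{CDC}, 2019.
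\bibitem{vdm19} C. Vermeersch, B. De Moor. Globally optimal least-squares ARMA model identification is an eigenvalue problem. \emph{IEEE Control Systems Letters} 3, 2019.
\bibitem{zm24} Q. Zhou, J. Marecek. Learning of linear dynamical systems as a non-commutative polynomial optimization problem. \emph{IEEE Trans. Automat. Control} 69, 2024.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
\begin{proof}
Set $\eps=1/T$ and $\eta=\sqrt{n\Lambda/T}$. We may assume $\eta\le1$, since the regret is at most $4T$. Fix $\delta$, $M$ and $\cC$ for the full horizon. They do not depend on the data. Let $J_t(R)=\sum_{s<t}(Y_s-f_s(\bar R))^2$, and let $\mu_t$ be the distribution on $\cC$ proportional to $e^{-\eta J_t}$.

At time $t$, build the enlarged trellis for least squares on the first $t$ observations, and count the paths into each node. Select a last-layer node with probability proportional to its count times $e^{-\eta\cdot\mathrm{value}}$. Then select a uniformly random path into it, by walking backwards with the counts. Play $\bar R$, where $R$ is the code of that path. By \eqref{eq:value}, its law is within $O(1/T)$ of $\mu_t$ in total variation. Clipped losses lie in $[0,4]$, so this difference costs $O(1)$ over all rounds.

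The rest is the usual analysis of exponential weights \cite{cbl06}. Let $l_t(R)$ be the clipped loss of $\bar R$ at time $t$. Clipping does not increase the loss, so Hoeffding's lemma gives
\[
\frac{\sum_Re^{-\eta J_{t+1}(R)}}{\sum_Re^{-\eta J_t(R)}}\le\mathbb E_{\mu_t}e^{-\eta l_t}\le\exp\big(-\eta\,\mathbb E_{\mu_t}l_t+2\eta^2\big).
\]
Multiplying over $t$, we get
\[
\sum_{t<T}\mathbb E_{\mu_t}l_t\le\min_{R\in\cC}J_T(R)+\frac{\log|\cC|}\eta+2\eta T .
\]
Here $\log|\cC|=O(n\Lambda)$. By the proof of Theorem~\ref{thm:ls}, the minimum is within $\eps$ of the infimum over $\cR(n,\Gamma)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
\begin{proof}
Given positive integers $w_1,\dots,w_m$, $S$ and $p<m$, it is NP-hard to decide whether some $A\subset\{1,\dots,m\}$ with $|A|=p$ has $\sum_Aw_j=S$ \cite{gj79}. In this proof, the constants in $O(\cdot)$ are polynomial in $m$, $S$ and $\max w_j$. Let $\gamma$ be a sufficiently small inverse polynomial in these numbers. It has polynomial bit length.

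Set $\alpha_j=\rho_j(m+\mathrm ij)/(m-\mathrm ij)$, with rational $\rho_j\in(0,1)$ of polynomial bit length chosen so that
\begin{equation}\label{eq:width}
\frac{2\gamma^2w_j^2}{1-\rho_j^2}=1+\gamma^2(w_j^2-4Sw_j)+O(\gamma^3).
\end{equation}
Let $\Omega$ consist of the $2m$ points $\alpha_j,\bar\alpha_j$, both with weight $w_j$. Their mutual distances are at least an absolute constant times $1/m$, and $1-|\alpha|^2=O(\gamma^2)$ on $\Omega$. Take
\[
P(z)=\sum_{\alpha\in\Omega}\frac{\gamma w_\alpha}{1-\bar\alpha z},\qquad n=2(m-p),\qquad\tau=p+\gamma^2(1-2S^2).
\]

Fix a real stable denominator $a=\prod_{i=1}^n(1-\bar\lambda_iz)$, and let
\[
\Psi(z)=\prod_{i=1}^n\frac{z-\lambda_i}{1-\bar\lambda_iz}.
\]
In the Hardy space $H_2$, the functions $b/a$ with $\deg b<n$ form the orthogonal complement of $\Psi H_2$. Multiplication by $\Psi$ is an isometry, and its adjoint multiplies $1/(1-\bar\alpha z)$ by $\overline{\Psi(\alpha)}$. The least squared error with denominator $a$, which is attained by a real $b$, is therefore
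\begin{equation}\label{eq:Delta}
\Delta=\gamma^2\sum_{\alpha,\alpha'\in\Omega}w_\alpha w_{\alpha'}\frac{\overline{\Psi(\alpha)}\Psi(\alpha')}{1-\bar\alpha\alpha'}=\frac12\sum_{\alpha\in\Omega}|\Psi(\alpha)|^2+O(\gamma^2).
\end{equation}

Suppose that $\Delta\le p+\gamma^2$. Then $\sum_\Omega(1-|\Psi(\alpha)|^2)\ge n-O(\gamma^2)$. Put
\[
s(\lambda,\alpha)=1-\Big|\frac{\alpha-\lambda}{1-\bar\lambda\alpha}\Big|^2=\frac{(1-|\lambda|^2)(1-|\alpha|^2)}{|1-\bar\lambda\alpha|^2}.
\]
We have $1-|\Psi(\alpha)|^2\le\min\{1,\sum_is(\lambda_i,\alpha)\}$. Assign to each $\lambda_i$ a nearest point of $\Omega$. For any other $\alpha\in\Omega$, the bound $|1-\bar\lambda_i\alpha|\ge|\alpha-\lambda_i|$ gives $s(\lambda_i,\alpha)=O(\gamma^2(1-|\lambda_i|^2))$.

It follows that the $n$ assigned points are distinct, and that $s\ge1-O(\gamma^2)$ for each assigned pair. Hence each $\lambda_i$ is within $O(\gamma)$ of its point, and $|\Psi|=O(\gamma)$ at that point. Also $1-|\lambda_i|=O(\gamma^2)$, because $s(\lambda,\alpha)\le2(1-|\alpha|^2)/(1-|\lambda|)$. Since $a$ is real, the unassigned points are $\alpha_j,\bar\alpha_j$ for $j$ in a set $A$ of size $p$.

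At an unassigned point, $|\Psi(\alpha)|^2=1-O(\gamma^4)$. The identity
\[
\frac{\alpha-\lambda}{1-\bar\lambda\alpha}=-\frac1{\bar\lambda}+\frac{1-|\lambda|^2}{\bar\lambda(1-\bar\lambda\alpha)}
\]
shows that $\overline{\Psi(\alpha)}\Psi(\alpha')=1+O(\gamma^2)$ for any two unassigned points. For distinct points of $\Omega$, we have $\operatorname{Re}(1-\bar\alpha\alpha')^{-1}=\frac12+O(\gamma^2)$.

In \eqref{eq:Delta}, the diagonal terms at assigned points are non-negative. The other terms that involve an assigned point are $O(\gamma^3)$. Using \eqref{eq:width},
\begin{align*}
\Delta&\ge\sum_{j\in A}\big(1+\gamma^2(w_j^2-4Sw_j)\big)+\gamma^2\Big(2\Big(\sum_{j\in A}w_j\Big)^2-\sum_{j\in A}w_j^2\Big)-O(\gamma^3)\\
&=p+2\gamma^2\Big(\Big(\sum_{j\in A}w_j-S\Big)^2-S^2\Big)-O(\gamma^3).
\end{align*}
Conversely, for any $A$ of size $p$, take the $\lambda_i$ to be exactly the points $\alpha_j,\bar\alpha_j$ with $j\notin A$. The same calculation then gives equality, up to $O(\gamma^3)$.

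So the infimum is at most $\tau-\gamma^2/2$ if a suitable $A$ exists. Otherwise every denominator has $\Delta\ge\tau+\gamma^2/2$, including those with $\Delta>p+\gamma^2$. This completes the reduction.
\end{proof}

\end{document}
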